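\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator*{\Res}{Res}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\SD}{\mathcal{S}^d}
\newcommand{\SN}{\mathcal{S}^n}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\T}{^{\top}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{The Algebraic Degree of the Discrete Time Linear Quadratic Regulator with Random Parameters}
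\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With constant parameters, the algebraic Riccati equation of the linear quadratic regulator generically has $2^n$ solutions, all given by one eigenvalue problem of order $2n$. This paper determines what becomes of these facts when the parameters are independent and identically distributed in time. We count the solutions for every number $n$ of states, $m$ of inputs and $q$ of noise terms. For structureless noise the count is the number of symmetric plane partitions in an $n\times n\times m$ box, and this value is reached exactly when $q\geq m-1$. A single noise term can already produce $2^{\Omega(n^2)}$ solutions. For every $q\geq1$ the Galois group is the full symmetric group. Consequently, for $n\geq 3$, no finite sequence of eigenvalue problems of order smaller than the count yields the optimal gain in general. With structureless noise, all solutions can be real.

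\noindent{\bf Key words}: linear quadratic optimal control, random parameters, stochastic algebraic Riccati equation, algebraic degree, Galois group

\noindent{\bf AMS subject classification}: 49N10, 15A24, 14N10, 93E20
\end{abstract}

\section{Introduction}
Linear quadratic (LQ) control with random parameters is a classical extension of the ordinary regulator~\cite{kalman,dekoning}. In both problems the optimal feedback comes from an algebraic Riccati equation (ARE), but the two equations are solved in different ways. With constant parameters, solutions correspond to invariant Lagrangian subspaces of a symplectic matrix of order $2n$. Generically there are $2^n$ of them, and one eigenvalue problem gives them all~\cite{laub,lancaster}. With random parameters, one uses fixed point or Newton iterations~\cite{damm}, or semidefinite programming~\cite{rami}. Guo and Liang~\cite{guo} recovered a symplectic structure by means of semi-tensor products, and the resulting doubling algorithm is again an iteration.

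The policy gradient method is another way to compute the optimal feedback. Its global convergence was proved by Fazel et al.~\cite{fazel} for constant parameters, by Gravell et al.~\cite{gravell} for a sum of independent scalar noise terms, and by Li~\cite{li} for randomness with no structure at all. With exact gradients the convergence theory is much the same in the three settings, which leads us to ask how different the problems themselves are. How many solutions does the ARE have? How many noise terms does it take to make the equation as complicated as in the structureless setting of~\cite{li}? Could an eigenvalue method have been overlooked?

The closest earlier work is that of Nie, Ranestad and Sturmfels~\cite{nrs} on the algebraic degree of generic semidefinite programs. In an extreme case their degree is the degree of a symmetric determinantal variety~\cite{harristu}, and this is the number that we find for structureless noise. With few noise terms, however, the matrix inequality behind the ARE is far from generic. For example, with three states, two inputs and no noise, the generic count is $35$ and the true count is $8$. Galois groups have been used to exclude closed form solutions in geometric optimization~\cite{bajaj} and solutions by matrix decompositions in computer vision~\cite{nister}. We know of no earlier determination of the number of solutions or of the Galois group of the stochastic ARE.

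\subsection{Problem formulation and preliminaries}
We use the setting of~\cite{li}. The state $x_t\in\R^n$ and the control $u_t\in\R^m$ satisfy
\[
x_{t+1}=\Lambda_{t+1}\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad t=0,1,\ldots,
\]
and the feedback $u_t=-Lx_t$ has cost
\[
C(L)=\E\sum_{t=0}^{\infty}\left(x_t\T Q_{t+1}x_t+u_t\T R_{t+1}u_t\right).
\]
The triples $(\Lambda_t,Q_t,R_t)$ are independent copies of $(\Lambda,Q,R)$ and are independent of $x_0$. The matrix $\Lambda$ is square integrable, and $Q,R$ are integrable and positive semi-definite. Put $\Sigma_0=\E[x_0x_0\T]$ and $N=\diag(\E Q,\E R)$.

\begin{assumption}\label{ass}
$N$ is positive definite, and some feedback $L$ makes the system mean-square stable.
\end{assumption}

For a symmetric matrix $S$ partitioned according to $(x,u)$, let $\Pi(S)=S_{xx}-S_{xu}S_{uu}^{-1}S_{ux}$. Under Assumption~\ref{ass}, the ARE
\begin{equation}\label{eq:are}
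K=\Pi\left(N+\E[\Lambda\T K\Lambda]\right)
\end{equation}
has a unique positive definite solution $K^*$. It determines the optimal gain $L^*$, and $C(L^*)=\tr(K^*\Sigma_0)$~\cite{dekoning,li}.

If the covariance matrix of the entries of $\Lambda$ has rank at most $q$, then
\begin{equation}\label{eq:noise}
\E[\Lambda\T K\Lambda]=\sum_{i=0}^{q}[A_i\ B_i]\T K[A_i\ B_i]
\end{equation}
for constant matrices $A_i,B_i$. This is the case when $\Lambda=[A_0\ B_0]+\sum_{i=1}^q\xi_i[A_i\ B_i]$ with centered, uncorrelated $\xi_i$ of unit variance. We call $q$ the \emph{number of noise terms}. Constant parameters have $q=0$. The value $q=n(n+m)$ covers every distribution, and we call it the \emph{structureless} case.

\begin{definition}
The \emph{data} are the entries of $A_i$, $B_i$, $\E Q$ and $\E R$. A \emph{solution} is a complex symmetric matrix $K$ for which the inverse in~\eqref{eq:are} exists and~\eqref{eq:are} holds. The number of solutions for generic data is denoted by $D(n,m,q)$, or by $D$.
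\end{definition}

\subsection{Our contributions}
\begin{itemize}
\item We give an exact formula for $D(n,m,q)$ for all $n,m\geq1$ and $q\geq0$. It contains the classical count $2^n$ and the degree from~\cite{harristu,nrs} as its two extremes.
\item We prove that one noise term makes the Galois group the full symmetric group. This rules out an exact eigenvalue method of polynomial order.
\item We construct LQ problems in every dimension for which the largest possible number of solutions is attained and all of them are real.
\end{itemize}

\subsection{Notations}
We put $d=n+m$, $\kappa=q+2$ and $\nu(k)=k(k+1)/2$. The space of complex symmetric $n\times n$ matrices is $\SN$. We identify its elements with quadratic forms, and $\gr(K)$ is the graph $\{(x,Kx)\}$. The words \emph{generic} and \emph{general} mean outside a proper algebraic subset. The symmetric group is $\mathfrak S_k$, and $\cyc(\sigma)$ is the number of cycles of $\sigma$. We write $\delta=(n,n-1,\ldots,1)$ for the staircase partition, $s_\delta$ for its Schur function and $\chi^\delta$ for its character of $\mathfrak S_{\nu(n)}$. In a list of arguments, $y^{[k]}$ stands for $k$ copies of $y$.

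\subsection{Outline}
Section~\ref{sec:main} states the results, and Section~\ref{sec:ex} gives numerical values. Sections~\ref{sec:count}, \ref{sec:galois} and~\ref{sec:real} prove Theorems~\ref{thm:count}, \ref{thm:galois} and~\ref{thm:real}. Two elementary calculations are deferred to Appendix~\ref{sec:app}.

\section{Main results}\label{sec:main}
\subsection{The number of solutions}
For $0\leq a\leq n$ define
\begin{equation}\label{eq:Ta}
\begin{aligned}
T_a=\frac{2^{-n(n-1)/2}}{a!}\Res_{y_1=\cdots=y_a=1}\;
&s_\delta\big(1^{[d]},(-y_1)^{[\kappa]},\ldots,(-y_a)^{[\kappa]}\big)\\
&\times\prod_{i<j}\left(\frac{y_i-y_j}{y_i+y_j}\right)^{2}\prod_{i=1}^a\left(\frac{1+y_i}{1-y_i}\right)^{n}\frac{dy_i}{2y_i}.
\end{aligned}
\end{equation}
For $a=0$ no residue is taken, and the hook-content formula gives
\begin{equation}\label{eq:T0}
T_0=\prod_{1\leq i\leq j\leq n}\frac{m+i+j-1}{i+j-1}.
\end{equation}
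This is the number of symmetric plane partitions in an $n\times n\times m$ box~\cite[I.5]{macdonald}.

\begin{theorem}[Number of solutions]\label{thm:count}
For all $n,m\geq1$ and $q\geq0$,
\begin{equation}\label{eq:main}
D(n,m,q)=T_0+\sum_{\substack{1\leq a\leq n\\ aq<m-1}}T_a.
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item $D(n,m,q)\leq T_0$, with equality if and only if $q\geq m-1$.
\item If $m>nq$, then
\begin{equation}\label{eq:char}
D(n,m,q)=\frac{2^n}{\nu(n)!}\sum_{\sigma\in\mathfrak S_{\nu(n)}}\chi^\delta(\sigma)^2\left(1+\frac q2\right)^{\cyc(\sigma)}.
\end{equation}
\item $D(n,m,q)$ is nondecreasing in $m$ and $q$, and is at least $2^n$. As $n\to\infty$,
\[
D(n,n+1,1)\geq(3{\rm e}^2/16)^{n^2/2+o(n^2)},\qquad 3{\rm e}^2/16>1.38.
\]
\end{enumerate}
\end{theorem}

Although a general distribution needs $n(n+m)$ noise terms, $m-1$ of them already give the structureless count, whatever the number of states. For $q=0$, formula~\eqref{eq:char} reduces to $2^n$ by the orthogonality of characters.

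\subsection{The Galois group}
The solutions are algebraic functions of the data. The Galois group of the field that they generate over $\Q(\text{data})$ permutes them.

\begin{theorem}[Galois group]\label{thm:galois}
For all $n,m,q\geq1$, the Galois group of~\eqref{eq:are} is $\mathfrak S_{D}$.
\end{theorem}

Let $\mathbb K_s$ be the smallest subfield of $\C$ that is closed under taking radicals and under taking roots of polynomials of degree at most $s$. It contains everything that can be obtained from rational data by finitely many arithmetic operations, radicals, conjugations and eigenvalue problems of order at most $s$. With constant rational parameters, $K^*$ and $L^*$ have their entries in $\mathbb K_{2n}$.

\begin{corollary}[No eigenvalue method]\label{cor}
Let $q\geq1$, and let $\Sigma_0$ be rational and positive definite. Among the real data satisfying Assumption~\ref{ass} there is a dense set of rational data for which $C(L^*)$ is an algebraic number of degree $D$ with Galois group $\mathfrak S_D$. If $D\geq5$, then for these data $C(L^*)\notin\mathbb K_{D-1}$, and each of $K^*$ and $L^*$ has an entry outside $\mathbb K_{D-1}$.
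\end{corollary}

The condition $D\geq5$ holds whenever $n\geq3$. The single input case shows why the count alone is not enough. There $D=2^n$ with or without noise, but the required order of the eigenvalue problems jumps from at most $2n$ to $2^n$. The corollary concerns exact procedures and places no limit on iterative approximation.

\subsection{Real solutions}
\begin{theorem}[All solutions can be real]\label{thm:real}
For all $n,m\geq1$ there is, in the structureless case, a nonempty open set of real data satisfying Assumption~\ref{ass} for which~\eqref{eq:are} has $T_0$ distinct real solutions.
\end{theorem}

These data are realized by bounded parameters, as required in~\cite{li}, by taking the $\xi_i$ to be independent signs.

\begin{remark}
The cost $C(L)$ extends to a rational function of $L$. For generic data the Lyapunov equation is uniquely solvable at the gain of every solution (Lemma~\ref{lem:generic}). These gains are therefore distinct, and by the gradient formula of~\cite{li} each is a stationary point of $C$ for every $\Sigma_0$. So $C$ can have $T_0$ real stationary points of this kind. Exactly one of them is stabilizing.
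\end{remark}

\section{Numerical examples}\label{sec:ex}
For $n=1$ we have $T_0=m+1$ and $T_1=q+1-m$, so that $D=\min(m+1,q+2)$. This can be checked directly, since the ARE is then the determinant of a pencil whose leading matrix has that rank. For $n=2$,
\[
T_0=\binom{m+3}{3},\qquad T_1=-(q+2)\big((m-q)^2-1\big),\qquad T_2=-\binom{m-2q-1}{3}.
\]
For $n=3$ and $m>3q$, formula~\eqref{eq:char} reads $D=(2\kappa^6+5\kappa^4+38\kappa^2)/45$. Table~\ref{tb} lists further values. At the dimensions used in the experiments of~\cite{li}, the structureless count is $35$ for $(n,m)=(3,2)$ and about $10^{44}$ for $(n,m)=(20,10)$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|ccccccc|}
\hline
$n$&noise&$m=1$&2&3&4&5&6&7\\\hline
2&$q=0$&4&4&4&4&4&4&4\\
&$q=1$&4&10&11&11&11&11&11\\
&$q=2$&4&10&20&23&24&24&24\\
&structureless&4&10&20&35&56&84&120\\\hline
3&$q=0$&8&8&8&8&8&8&8\\
&$q=1$&8&35&48&49&49&49&49\\
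&$q=2$&8&35&112&179&216&223&224\\
&structureless&8&35&112&294&672&1386&2640\\\hline
\end{tabular}
\caption{The number $D(n,m,q)$ of solutions, from Theorem~\ref{thm:count}.}\label{tb}
\end{table}

\section{Analysis of the number of solutions}\label{sec:count}
In Section~\ref{sec:rank} we write the ARE as a rank condition. The difficulty is that in the usual compactifications this condition has spurious solutions at infinity. In Section~\ref{sec:inf} we choose a space, depending on $m$ and $q$, in which they make no contribution. Section~\ref{sec:pf1} then counts by localization. The torus action that we use is the one studied by Thaddeus~\cite{thaddeus}, and the localization argument is a form of Kalkman's formula~\cite{kalkman}.

\subsection{The ARE as a rank condition}\label{sec:rank}
Put
\[
\MM(K)=\sum_{i=0}^q[A_i\ B_i]\T K[A_i\ B_i]-\diag(K,0),\qquad S(K)=N+\MM(K).
\]
The ARE is $\Pi(S(K))=0$. Hence $K$ is a solution if and only if
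\begin{equation}\label{eq:param}
N+\MM(K)=[L\ I]\T H[L\ I]
\end{equation}
for a gain $L$ and an invertible $H\in\mathcal S^m$. Both $L$ and $H$ are then unique.

From now on the data are complex and $N$ is an arbitrary element of $\SD$. This changes neither $D$ nor the Galois group. Indeed, the substitution $u\mapsto u+Fx$ changes $N$ and the $A_i$ but not the solutions, and when $N_{uu}$ is invertible a unique $F$ makes $N$ block diagonal. So we have only adjoined the entries of $F$ as independent variables.

Let $X\subset\SD$ be the variety of matrices of rank at most $m$. It is irreducible, of codimension $\nu(n)$ and of degree $T_0$~\cite{harristu}. At a matrix of rank $m$ with kernel $U$, its tangent space consists of the quadratic forms that vanish on $U$. We call a solution \emph{nondegenerate} if the map $K\mapsto S(K)$ is transversal to $X$ there. Since $U=\{(x,-Lx)\}$, this means that the Lyapunov operator
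\[
\Delta\mapsto\sum_i(A_i-B_iL)\T\Delta(A_i-B_iL)-\Delta
\]
is invertible.

\begin{lemma}\label{lem:generic}
The number $D$ is well defined and positive. For generic data, every $K$ with $S(K)\in X$ is a nondegenerate solution. No data have more than $D$ nondegenerate solutions.
\end{lemma}
\begin{proof}
Let $\mathcal I$ be the set of pairs (data, $K$) with $S(K)\in X$. It is parametrized by $(A_i,B_i)_i$, $K\in\SN$ and $S\in X$, so it is irreducible and has the dimension of the data space. Its projection to the data is a local isomorphism at nondegenerate solutions, one of which is $A_i=0$, $B_i=0$, $N=I$, $K=I$. So the projection is generically finite, and its generic fibre avoids the proper closed subset on which $S_{uu}$ or the Lyapunov operator is singular. The last statement holds because nondegenerate solutions persist under perturbation.
\end{proof}

Let $V=\C^n$. Stack the matrices $[A_i\ B_i]$ and $\sqrt{-1}\,[I\ 0]$ into a map $G\colon\C^d\to V^\kappa$. Then $\MM(K)=G\T(I_\kappa\otimes K)G$. A generic linear map takes this form after a change of basis in $\C^d$, which preserves ranks. So $D$ is the number of $K$ for which $N+G\T(I_\kappa\otimes K)G$ has corank at least $n$, for generic $G$ and $N$.

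If $d>n\kappa$, a Schur complement removes $\ker G$ and reduces the count to the case $d=n\kappa$. Until the end of the proof of~\eqref{eq:loc} we assume $d\leq n\kappa$. We then identify $\C^d$ with a generic subspace $W\subset V^\kappa$, carrying a generic quadratic form $N$.

\subsection{Solutions at infinity}\label{sec:inf}
Let $LG$ be the variety of Lagrangian subspaces $\ell\subset V\oplus V^*$. It has dimension $\nu(n)$. Such a subspace is determined by its projection $V_1\subset V$ and a quadratic form $K$ on $V_1$, through
\[
\ell=\{(v,\xi):v\in V_1,\ \xi|_{V_1}=Kv\}.
\]
The radical of $K$ is $V_0=\ell\cap V$. Put $a(\ell)=n-\dim V_1$ and $b(\ell)=n-\dim V_0$, so that $a\leq b$. Finite matrices correspond to $a=0$, and for them $b$ is the rank. Counting flags and forms shows that the stratum with given $(a,b)$ has dimension
\begin{equation}\label{eq:stratum}
\nu(n)-\nu(a)-\nu(n-b).
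\end{equation}

For $t\in\C$ define a Lagrangian subspace of $(V\oplus V^*)^\kappa$ by
\[
F_t=\{(w,\xi):w\in W,\ \xi|_W=-tNw\},
\]
and let
\[
\mathcal Z=\{(\ell,t)\in LG\times\C:\dim(\ell^\kappa\cap F_t)\geq n\}.
\]
Let $W_1=W\cap V_1^\kappa$, and let $j$ be the codimension of $W+V_1^\kappa$ in $V^\kappa$. Functionals on $W$ and on $V_1^\kappa$ have a common extension exactly when they agree on $W_1$. Hence
\begin{equation}\label{eq:int}
\dim(\ell^\kappa\cap F_t)=j+\operatorname{corank}\,(I_\kappa\otimes K+tN)|_{W_1}.
\end{equation}
The group $\C^*$ acts by $(v,\xi)\mapsto(z^{-1}v,z\xi)$ and $t\mapsto z^2t$. It sends $\gr(K)$ to $\gr(z^2K)$ and preserves $\mathcal Z$.

Call $r\in\{1,\ldots,n+1\}$ \emph{balanced} if
\begin{equation}\label{eq:bal}
aq\leq m-1\quad(0\leq a<r),\qquad bq\geq m-1\quad(r\leq b\leq n).
\end{equation}
A balanced $r$ always exists. Fix one, and define
\[
\mathcal U=\{(\ell,t):a(\ell)<r\},\qquad\mathcal C=\{(\ell,0):b(\ell)<r\}.
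\]
Both sets are invariant, $\mathcal U$ is open, and $\mathcal C$ is a projective variety contained in $\mathcal U$. We need the following inequality, proved in Appendix~\ref{sec:app}.

\begin{lemma}\label{lem:num}
Let $i,j,s,f,g,\alpha,\beta$ be nonnegative integers such that $i+j+s\geq n$, $f\geq s$, $g\geq s$ and
\[
f\geq n-2\alpha+j-i-1,\qquad g\geq n-2\beta+i-j-1.
\]
Then $ig+jf+ij+\nu(s)\geq\nu(n)-\nu(\alpha)-\nu(\beta)$.
\end{lemma}

\begin{lemma}\label{lem:inf}
For generic $(W,N)$, the set $\mathcal Z\cap(\mathcal U\setminus\mathcal C)$ is the union of the $D$ orbits $\{(\gr(tK),t):t\neq0\}$, where $K$ is a solution.
\end{lemma}
\begin{proof}
By~\eqref{eq:int}, these orbits are the points of $\mathcal Z$ with $t\neq0$ and $a=0$. To exclude the other points we fix $(\ell,t)$, bound the codimension of the set of $(W,N)$ for which $(\ell,t)\in\mathcal Z$, and compare it with~\eqref{eq:stratum}.

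\noindent{\bf Case 1: $t\neq0$ and $1\leq a<r$.} We may take $t=1$. Let $f=\dim W_1$, and let $s\leq f$ be the corank in~\eqref{eq:int}, so that $j+s\geq n$. Prescribing $j$ imposes $jf$ conditions on $W$, and prescribing $s$ then imposes $\nu(s)$ conditions on $N$. By~\eqref{eq:bal},
\[
f=d-a\kappa+j=n-2a+j+(m-aq)\geq n-2(a-1)+j-1.
\]
Apply Lemma~\ref{lem:num} with $i=\beta=0$, $\alpha=a-1$ and $g$ large. The codimension is at least $\nu(n)-\nu(a-1)$, which exceeds~\eqref{eq:stratum}. So generic data have no such point.

\noindent{\bf Case 2: $t=0$ and $a<r\leq b$.} Let $W_0=W\cap V_0^\kappa$ and $i=\dim W_0$. The form $I_\kappa\otimes K$ is nondegenerate on $(V_1/V_0)^\kappa$. Let $f$ and $g$ be the dimension and codimension of $W_1/W_0$ in this space, and let $s\leq\min(f,g)$ be the dimension of its radical. Then~\eqref{eq:int} gives $i+j+s\geq n$.

The subspaces $W$ with given $i,j$ form an orbit of the stabilizer of the flag $V_0^\kappa\subset V_1^\kappa$, of codimension $ig+ij+fj$. This orbit fibres over the Grassmannian of the subspaces $W_1/W_0$. In that Grassmannian, a radical of dimension $s$ imposes $\nu(s)$ conditions: choosing first the radical and then the subspace gives
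\[
s(f+g-s)-\nu(s)+(f-s)(g-s)=fg-\nu(s)
\]
parameters. Finally,
\[
f=n-2a+j-i+(m-aq),\qquad g=n-2(n-b)+i-j+(bq-m).
\]
By~\eqref{eq:bal}, Lemma~\ref{lem:num} applies with $\alpha=a$ and $\beta=n-b$. So the codimension is at least~\eqref{eq:stratum}, and generic data have at most finitely many such points. These points form an invariant set, and all orbits with $a<b$ are infinite. So the set is empty.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}\label{sec:pf1}
Schur's $Q$-function $\mathsf Q_\delta$ is a polynomial in the homogeneous components of the series $c=\prod_i(1+z_i)/(1-z_i)$. We write it as $\mathsf Q_\delta[c]$. We use the following published facts, with rational coefficients throughout.
\begin{itemize}
\item[(F1)] $\mathsf Q_\delta[c]=2^ns_\delta(z)$. For a partition $\mu$ of $\nu(n)$ into $l(\mu)$ odd parts, the coefficient of $\mathsf Q_\delta$ in the power sum $p_\mu$ is $2^{-l(\mu)}\chi^\delta(\mu)$. The second statement follows from the first and the orthogonality of $Q$-functions~\cite[III.8]{macdonald}.
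\item[(F2)] Let $E,F$ be Lagrangian subbundles of a symplectic bundle $\mathcal H$ on a smooth variety. If the locus $\dim(E\cap F)\geq n$ has codimension $\nu(n)$, its class is $\mathsf Q_\delta[c(\mathcal H-E-F)]$~\cite{andersonfulton}.
\item[(F3)] Substitute $c=c(\ell^*)$ into a combination of $Q$-functions of degree $\nu(n)$. Its integral over $LG$ is the coefficient of $\mathsf Q_\delta$~\cite{pragacz}.
\item[(F4)] Let $h$ be the first Chern class of the standard character of $\C^*$. After $h$ is inverted, every equivariant Chow class on a $\C^*$-variety is the pushforward of a unique class on the fixed locus. On a smooth variety, the latter is the restriction divided by the Euler class of the normal bundle~\cite{edidin}.
\end{itemize}

\noindent{\bf Step 1: localization.} Apply (F2) equivariantly to $\ell^\kappa$ and $F_t$. Since $F_t$ is an extension of $W$ by the annihilator of $W$, the relevant class is
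\begin{equation}\label{eq:omega}
\omega=\mathsf Q_\delta\big[c\big(W^*-W+\kappa(V-\ell)\big)\big].
\end{equation}
By Lemma~\ref{lem:inf}, its restriction to $\mathcal U\setminus\mathcal C$ is the sum of the $D$ orbits. Each has multiplicity one, because the solutions are nondegenerate. The closure of such an orbit is an affine line with weight $2h$. By excision, $\omega$ is the sum of these $D$ lines and a class of dimension one supported on $\mathcal C$.

The fixed locus of $\mathcal U$ is projective, so (F4) defines an integral of equivariant classes on $\mathcal U$. Each line has integral $1/(2h)$. The class on $\mathcal C$ has integral zero, because $\mathcal C$ is projective and a point has no equivariant classes of positive dimension.

The fixed components of $\mathcal U$ are $G_a\times\{0\}$ for $0\leq a<r$, where $G_a=\{\ell:a(\ell)=b(\ell)=a\}$. Let $e_a$ be the Euler class of the normal bundle of $G_a$ in $LG$. The coordinate $t$ contributes a further factor $2h$, which cancels the one from the lines. Hence
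\begin{equation}\label{eq:loc}
D=\sum_{a<r}\int_{G_a}\frac{\omega}{e_a}.
\end{equation}

\noindent{\bf Step 2: the fixed components.} Each integral has degree zero, so we put $h=1$. The component $G_a$ is the Grassmannian of the $a$-dimensional subspaces $\mathcal E=\ell\cap V^*$ of $V^*$. Let $y_1,\ldots,y_a$ be the equivariant Chern roots of $\mathcal E$. On $G_a$ we have $V-\ell=\mathcal E^*-\mathcal E$, so (F1) gives
\[
\omega=2^ns_\delta\big(1^{[d]},(-y_1)^{[\kappa]},\ldots,(-y_a)^{[\kappa]}\big).
\]
The tangent bundle of $LG$ is $\Sym^2\ell^*$, so the normal bundle is $\Sym^2(V^*/\mathcal E)\oplus\Sym^2\mathcal E^*$. The first summand has class $\Sym^2V^*-V^*\otimes\mathcal E+\bigwedge^2\mathcal E$. Therefore
\[
e_a=(-1)^{\nu(a)}\,2^{\nu(n)}\prod_i\frac{2y_i}{(1+y_i)^n}\prod_{i<j}(y_i+y_j)^2.
\]
Write $y_i=1-z_i$, where the $z_i$ are the ordinary Chern roots of $\mathcal E^*$. By the usual integration formula on a Grassmannian, the integral of a symmetric function $\phi(z)$ is the coefficient of $(z_1\cdots z_a)^{n-1}$ in $\phi(z)\prod_{i\neq j}(z_i-z_j)/a!$. Express this coefficient as a residue in $y$. The three signs $(-1)^{\nu(a)}$, $(-1)^{a(a-1)/2}$ and $(-1)^a$ cancel, and we obtain $\int_{G_a}\omega/e_a=T_a$. Taking the smallest balanced $r$ in~\eqref{eq:loc} proves~\eqref{eq:main} for $d\leq n\kappa$.

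\noindent{\bf Step 3: many inputs.} The class~\eqref{eq:omega} is defined on $LG$ for every $d$, and Step 2 shows that $\sum_{a=0}^nT_a=\int_{LG}\omega$. As $LG$ is projective, we may compute this integral at $h=0$, where $\omega=\mathsf Q_\delta[c(\ell^*)^\kappa]$. It is therefore independent of $d$. Raising $c$ to the power $\kappa$ multiplies each odd power sum by $\kappa$. Expanding $2^ns_\delta$ in power sums and using (F1) and (F3), we get
\[
\sum_{a=0}^nT_a=\frac{2^n}{\nu(n)!}\sum_\sigma\chi^\delta(\sigma)^2(\kappa/2)^{\cyc(\sigma)}.
\]
If $m>nq$, then $r=n+1$ is balanced, which proves~\eqref{eq:char} for $d\leq n\kappa$. If $d>n\kappa$, the count is the same as for $d=n\kappa$, and every $a$ occurs in~\eqref{eq:main}. So~\eqref{eq:main} and~\eqref{eq:char} hold in this case too.

\noindent{\bf Step 4: the remaining assertions.} If $q\geq m-1$, then~\eqref{eq:main} gives $D=T_0$. If $q\leq m-2$, then $\rank\MM(K)\leq q+2\leq m$ for every $K$ of rank one. For generic data $\MM$ is injective and $N$ is not in its image. So $\mathbb PX$ meets the linear space $\mathbb P(\C N+\MM(\SN))$ in $D$ isolated points and in a nonempty set at infinity. By B\'ezout's inequality~\cite[\S12.3]{fulton}, a linear section has at most $\deg X=T_0$ irreducible components. Hence $D<T_0$.

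Adding a zero noise term, or an input that has unit cost and no effect, preserves nondegenerate solutions. So Lemma~\ref{lem:generic} gives monotonicity, and $D\geq D(n,1,0)=2^n$. The asymptotic bound is proved in Appendix~\ref{sec:app}.\qed

\section{Analysis of the Galois group}\label{sec:galois}
Throughout this section $q\geq1$. The Galois group over $\C(\text{data})$ equals the monodromy group of the solutions~\cite{harris}. Following the method of Harris, we show that this group is doubly transitive and contains a transposition.

\subsection{Pairs of solutions}
With constant parameters the difference of two solutions can have any rank, and monodromy preserves this rank. One noise term removes this invariant.

\begin{lemma}\label{lem:pairs}
For generic data, the difference of any two distinct solutions is invertible. The monodromy group is doubly transitive. For fixed $\Sigma_0\neq0$ and generic data, the $D$ numbers $\tr(K\Sigma_0)$ are distinct.
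\end{lemma}
\begin{proof}
Let $K$ be a solution, with $L,H$ as in~\eqref{eq:param}. Let $\mathbf A$ and $\mathbf B$ be the matrices with $(q+1)n$ rows obtained by stacking the $A_i-B_iL$ and the $B_i$. Then $(K,L,H,\mathbf B,\mathbf A)$ are free coordinates, subject only to $\det H\neq 0$, on the set of pairs (data, solution).

Let $K+\Delta$ be a second solution, and put $\widehat\Delta=I_{q+1}\otimes\Delta$. In the variables $(x,u+Lx)$, the ARE for $K+\Delta$ says that $H+\mathbf B\T\widehat\Delta\mathbf B$ is invertible and that
\begin{equation}\label{eq:diff}
\mathbf A\T\Xi\mathbf A=\Delta,
\end{equation}
where
\[
\Xi=\widehat\Delta-\widehat\Delta\mathbf B(H+\mathbf B\T\widehat\Delta\mathbf B)^{-1}\mathbf B\T\widehat\Delta=\widehat\Delta(I+\mathbf BH^{-1}\mathbf B\T\widehat\Delta)^{-1}.
\]
If $\Delta$ has rank $b$, then $\Xi$ has rank $(q+1)b$. Note that $\Xi$ does not involve $\mathbf A$.

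Fix everything except $\mathbf A$, choose a basis in which $\Delta=\diag(I_b,0)$, and consider the columns of $\mathbf A$ modulo the radical of $\Xi$. By~\eqref{eq:diff} the first $b$ columns are orthonormal, which imposes $\nu(b)$ conditions. The other columns lie in their orthogonal complement, which imposes $b(n-b)$ conditions. This complement is nondegenerate of dimension $qb$, and these columns must also be isotropic. When $0<b<n$, that is at least one more condition. The matrices $\Delta$ of rank $b$ depend on only $\nu(b)+b(n-b)$ parameters. So the ranks $0<b<n$ do not occur for generic data.

For $b=n$, the matrices $\mathbf A$ satisfying~\eqref{eq:diff} are the orthonormal $n$-frames in a nondegenerate space of dimension $(q+1)n>n$. They form one orbit of the special orthogonal group, which is connected. Thus the triples (data, $K$, $K+\Delta$) with $\Delta$ invertible form a bundle with smooth connected fibres over a Zariski open subset of the space of $(K,L,H,\mathbf B,\Delta)$. This variety is irreducible and has the dimension of the data space. Its irreducibility is equivalent to double transitivity. The function $\tr(\Delta\Sigma_0)$ does not vanish identically on it, which proves the last statement.
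\end{proof}

\subsection{A simple branch point}
Two solutions merge when their gain reaches the boundary of mean-square stability. We must show that no other solutions merge or escape to infinity at the same time.

\begin{lemma}\label{lem:transp}
The monodromy group contains a transposition.
\end{lemma}
\begin{proof}
\noindent{\bf Step 1: a fold.} For fixed $A_i,B_i$, consider the map
\[
\psi(K,L,H)=[L\ I]\T H[L\ I]-\MM(K),
\]
whose fibre over $N$, for invertible $H$, is the set of solutions. Let $\sqrt2A_0$ be the cyclic permutation matrix, let $\sqrt2A_1=\diag(-1,1,\ldots,1)$, let $B_0\neq0$ be real, and let the other $A_i,B_i$ vanish. By strict convexity of the Frobenius norm, a matrix with $\Delta=\sum A_i\T\Delta A_i$ commutes with $A_0$ and $A_1$. It is therefore scalar.

At $(K,L,H)=(0,0,I)$, the kernel of $d\psi$ is thus spanned by $(I,B_0\T A_0,B_0\T B_0)$, and its image is $\{\dot N:\tr\dot N_{xx}=0\}$. The second derivative of $\tr\psi_{xx}$ along the kernel is $2\|B_0\T A_0\|_F^2\neq0$. So $\psi$ has a fold there: in local coordinates it is $(z_1,z')\mapsto(z_1^2,z')$.

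Folds persist under perturbation, so we may replace $A_i,B_i$ by nearby generic values, which we now fix. The nearby fold points map onto an open piece of an irreducible algebraic hypersurface $\mathcal D\subset\SD$. Let $N=\psi(K,L,H)$ be a general point of this piece, and put $U=\ker[L\ I]$. The following hold at the point above, and hence here by continuity.
\begin{itemize}
\item[(a)] The image of $d\psi$, which is $T_N\mathcal D$, equals $\{\dot N:\tr(Z\dot N)=0\}$ for a symmetric $Z$ with range exactly $U$.
\item[(b)] The map $\Delta\mapsto\mathcal M(\Delta)|_U\in\operatorname{Hom}(U,\C^d)$ is injective.
\end{itemize}
For (a), note that the image of $d\psi$ contains every quadratic form vanishing on $U$. So the range of $Z$ always lies in $U$, and $\rank Z=n$ is an open condition.

\noindent{\bf Step 2: the rest of the fibre.} In the Lagrangian Grassmannian of $\C^{2d}$, let $Y^\circ=\{\gr(-\MM(K')):K'\in\SN\}$, and let $Y$ be its closure. The variety
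\[
\mathcal J=\{(N',y)\in\SD\times Y:\dim(\gr(N')\cap y)\geq n\}
\]
is proper over $\SD$. For each $y$, an intersection of dimension $k$ imposes $\nu(k)$ conditions on $N'$, and $\dim Y=\nu(n)$. So the generic fibre of $\mathcal J$ lies in $Y^\circ$ and consists of the $D$ solutions. Also, intersections of dimension greater than $n$ occur only over a set of codimension at least $n+1\geq2$, which the general point $N\in\mathcal D$ avoids. For $(N,y)\in\mathcal J$, let $U_y\subset\C^d$ be the projection of $\gr(N)\cap y$. It has dimension $n$.

Divide $Y$ into smooth strata, one of which is $Y^\circ$. A tangent vector at $y$ is a quadratic form on $y$, and so restricts to a quadratic form on $\gr(N)\cap y\cong U_y$. Call $(N,y)$ \emph{regular} if every form on $U_y$ is obtained in this way from a vector tangent to the stratum of $y$. By dimension, a regular point has $y\in Y^\circ$. It is a transversal intersection, so $\mathcal J\to\SD$ is a local isomorphism there.

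Suppose that $(N,y)$ is not regular. Stratify the part of $\mathcal J$ over $\mathcal D$ compatibly with the strata of $Y$. By generic smoothness, and since $N$ is general in $\mathcal D$, every $\dot N\in T_N\mathcal D$ lifts to a curve in $\mathcal J$ along which $y$ stays in its stratum. Along this curve $\dot N$ and $\dot y$ agree on $\gr(N)\cap y$: for a vector $v$ moving in the intersection, both are given by the symplectic product of $v$ and $\dot v$. Hence the restriction map from $T_N\mathcal D$ to the forms on $U_y$ is not onto. So a nonzero symmetric matrix with range in $U_y$ annihilates $T_N\mathcal D$. By (a) it is a multiple of $Z$, and $U_y=U$.

Write $y=\lim_k\gr(-\MM(K_k))$. Since $y$ contains $(w,Nw)$ for all $w\in U$, there are linear maps $\iota_k\colon U\to\C^d$ that tend to the inclusion and satisfy
\[
\MM(K_k)\iota_k\to-N|_U=\MM(K)|_U.
\]
Thus $\MM(K_k-K)\iota_k\to0$. By (b), the maps $\Delta\mapsto\MM(\Delta)\iota_k$ are uniformly bounded below for large $k$. Hence $K_k\to K$, and $y$ is the fold point.

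The fibre of the proper map $\mathcal J\to\SD$ over $N$ therefore consists of one fold point and of regular points. A small loop around $\mathcal D$ exchanges two solutions and fixes the others.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:galois} and Corollary~\ref{cor}}
\begin{proof}[Proof of Theorem~\ref{thm:galois}]
A doubly transitive group that contains one transposition contains all of them. So the Galois group over $\C(\text{data})$ is $\mathfrak S_D$. The group over $\Q(\text{data})$ contains it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:galois} and Lemma~\ref{lem:pairs}, the polynomial $\prod_K(\lambda-\tr(K\Sigma_0))$ over $\Q(\text{data})$ is separable, with Galois group $\mathfrak S_D$. By Hilbert's irreducibility theorem, this remains true for a set of rational data that is dense in the real data space~\cite[Chapter~9]{lang}. Assumption~\ref{ass} is an open condition, and for generic data satisfying it $C(L^*)$ is one of the roots.

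Every element of $\mathbb K_s$ lies in a finite Galois extension of $\Q$ whose group has only composition factors that are cyclic or of order at most $s!$. For $D\geq5$, the alternating group of degree $D$ is simple, is not cyclic, and has order greater than $(D-1)!$. So $C(L^*)\notin\mathbb K_{D-1}$. Finally, $C(L^*)$ is linear in $K^*$, and $K^*$ is a rational function of $L^*$ through the Lyapunov equation.
\end{proof}

\begin{remark}
The proofs of Lemmas~\ref{lem:pairs} and~\ref{lem:transp} do not need the $B_i$ to vary. They apply unchanged when $B_0\neq0$ is a fixed real matrix and $B_1=\cdots=B_q=0$. So the monodromy group is also the full symmetric group when only the state matrix is random. The number of solutions may then be smaller than $D$, but it is at least $2^n$, its value without noise.
\end{remark}

\section{Analysis of real solutions}\label{sec:real}
In this section all matrices are real. We first construct a totally real linear section of $X$ by Gr\"obner degeneration, a standard device~\cite{sottile}. For $n=m=2$ such sections are known from the study of quartic spectrahedra~\cite{ottem}. We then realize the section by an LQ problem.

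\begin{lemma}\label{lem:section}
There is a real subspace $\mathcal W\subset\SD$ of dimension $\nu(n)+1$ that meets $X$ transversally in $T_0$ real lines, one of which is spanned by $S_0=\diag(0_n,I_m)$.
\end{lemma}
\begin{proof}
Order the entries lexicographically by $s_{11}>s_{12}>\cdots>s_{1d}>s_{22}>\cdots>s_{dd}$. By Conca~\cite{conca}, the $(m+1)$-minors form a Gr\"obner basis of the ideal of $X$. The initial ideal is generated by the squarefree monomials $\prod_{k=1}^{m+1}s_{a_kb_k}$, where $(a_k)$ and $(b_k)$ are strictly increasing and $a_k\leq b_k$.

Choose integer weights $w_{ij}$ that realize this order in each degree up to $m+1$, and put $\tau\cdot S=(\tau^{w_{ij}}s_{ij})$. As $\tau\to\infty$, the varieties $X_\tau=\{S:\tau\cdot S\in X\}$ have a flat limit $X_\infty$. It is a reduced union of coordinate subspaces, of which exactly $\deg X=T_0$ have the maximal dimension. One of these is $\{s_{ij}=0\text{ for }i,j>m\}$.

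A general real subspace $\mathcal W'$ of dimension $\nu(n)+1$ meets $X_\infty$ transversally in $T_0$ real lines. Let $S_1$ span the line in the component just named. Changing the signs of some coordinates preserves $X_\infty$, so we may assume that the first $m$ diagonal entries of $S_1$ are positive.

For large real $\tau$, the subspace $\mathcal W'$ meets $X_\tau$ transversally in $T_0$ real lines, one of them spanned by a matrix $S$ close to $S_1$. The leading principal minors of $\tau\cdot S$ of order at most $m$ are dominated by their diagonal terms, so they are positive. Hence $\tau\cdot S$ is positive semi-definite of rank $m$. A real congruence takes it to $S_0$, and takes $\tau\cdot\mathcal W'$ to the required subspace.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
By transversality at $S_0$, the map $S\mapsto S_{xx}$ sends $\mathcal W$ onto $\SN$ with kernel $\R S_0$. Choose a linear map $\MM_0\colon\SN\to\mathcal W$ with
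\[
\MM_0(K)_{xx}=\frac{\tr K}{2n}I-K,
\]
and put $\MM(K)=\MM_0(K)+\tr(PK)S_0$ for a symmetric matrix $P$. The displayed map is invertible, so $\MM(\SN)$ is a hyperplane in $\mathcal W$. For general $P$ it contains none of the $T_0$ lines.

Write the $(\alpha,\beta)$ entry of $\MM(K)+\diag(K,0)$ as $\sum_{i,j}\phi_{i\alpha,j\beta}K_{ij}$, with coefficients symmetric in $i,j$. Then $\phi$ is a symmetric matrix of order $nd$. Its $xx$ block is $I/(2n)$, its $xu$ block does not depend on $P$, and its $uu$ block is $P\otimes I_m$ plus a constant. Choose a general $P$ so large that $\phi$ is positive definite, and take $\phi$ as the covariance matrix of the entries of a centered $\Lambda$. Then $\MM(K)=\E[\Lambda\T K\Lambda]-\diag(K,0)$. The $xx$ block of $\E[\Lambda\T\Lambda]$ is $I/2$, so $L=0$ is mean-square stabilizing.

Put $N=\lambda S_0-\MM(I)$. Since $N_{xx}=I/2$, this matrix is positive definite for large $\lambda$. The affine space $N+\MM(\SN)$ meets each of the $T_0$ lines once, and these real intersections with $X$ are transversal. They persist under small real perturbations of the data. By Lemma~\ref{lem:generic}, after a generic perturbation they are nondegenerate solutions. Finally, a real substitution $u\mapsto u+Fx$ makes $N$ block diagonal. It preserves the solutions and Assumption~\ref{ass}, and both persist in a neighbourhood of the resulting data.
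\end{proof}

\section{Conclusions}
We have determined the number of solutions and the Galois group of the generic ARE with random parameters. One noise term rules out an exact eigenvalue method of polynomial order, and $m-1$ noise terms give the same degree as structureless noise. Two questions remain open. The first is whether all $D(n,m,q)$ solutions can be real for every $q$. The second is whether the signed sum~\eqref{eq:main} has a positive combinatorial form that interpolates between~\eqref{eq:T0} and~\eqref{eq:char}.

\appendix
\section{Proof of technical results}\label{sec:app}
\subsection{Proofs in Section~\ref{sec:inf}}
\begin{proof}[Proof of Lemma~\ref{lem:num}]
Put $e=i+j+s-n\geq0$. The hypotheses give $f-s\geq0$ and $f-s\geq2(j-\alpha)-e-1$. Let $x=j-\alpha-\lceil e/2\rceil$. If $x\geq1$, the second bound is at least $2x-1\geq x$. So $f-s\geq x$ in every case. Since $j(j-\alpha)\geq\nu(j)-\nu(\alpha)$ for nonnegative integers,
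\[
jf\geq js+\nu(j)-\nu(\alpha)-j\lceil e/2\rceil.
\]
In the same way, $ig\geq is+\nu(i)-\nu(\beta)-i\lceil e/2\rceil$. Add these inequalities and use
\[
\nu(n+e)=\nu(i)+\nu(j)+\nu(s)+ij+is+js,\qquad i+j\leq n+e.
\]
This gives
\[
ig+jf+ij+\nu(s)\geq\nu(n+e)-(n+e)\lceil e/2\rceil-\nu(\alpha)-\nu(\beta).
\]
For $e=0$ this is the claim. For $e\geq1$ the claim follows from
\[
\nu(n+e)-\nu(n)=\frac{e(2n+e+1)}2\geq\frac{(n+e)(e+1)}2.\qedhere
\]
\end{proof}

\subsection{Proofs in Section~\ref{sec:pf1}}
\begin{proof}[Proof of the asymptotic bound in Theorem~\ref{thm:count}]
Write $\nu=\nu(n)$. All terms of~\eqref{eq:char} are nonnegative, so we may keep only the identity permutation. By the hook length formula, $\chi^\delta(1)=\nu!/\eta$ with $\eta=\prod_{i=1}^n(2i-1)^{n+1-i}$. Hence
\[
D(n,n+1,1)\geq2^n(3/2)^\nu\,\nu!/\eta^2.
\]
Stirling's formula gives $\log\nu!=\nu(\log(n^2/2)-1)+o(n^2)$, and
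\[
\log\eta=\int_0^n(n-x)\log(2x)\,dx+o(n^2)=\nu\left(\log(2n)-\tfrac32\right)+o(n^2).
\]
Therefore $\nu!/\eta^2=({\rm e}^2/8)^{\nu+o(n^2)}$, which proves the bound.
\end{proof}

\end{document}
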